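\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark}]}{$\Box$\end{trivlist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Approximation Limits of Minimum-Power Resource Allocation in OFDMA Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum-power channel allocation in orthogonal frequency-division multiple access (OFDMA) is known to be NP-hard for the logarithmic rate function. We study how closely the optimum can be approached when the channel gains of each user differ by a factor of at most $\Gamma$. For every fixed rational $\Gamma>1$, we prove that approximation within $\Gamma^{1/e-\epsilon}$ is NP-hard, even with two gain values and a common rate target. We also give a deterministic algorithm with ratio $1+(\Gamma-1)/e+\epsilon$, which runs in polynomial time for fixed $\Gamma$ and $\epsilon$. The bounds agree to first order as $\Gamma\to1$. Hence, unless P $=$ NP, no exponent larger than $1/e$ is valid for all $\Gamma$. Under the same assumption, we determine three approximation thresholds exactly. If every user must receive consecutive channels, the threshold is $\Gamma$. For consecutive blocks of free size, arbitrary gains, and rate targets at most $R$, it is $(2^R-1)/(R\ln2)$. For unrestricted allocation with the saturating rate function $1-2^{-x}$, it is $1+(\Gamma-1)/e$.
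\end{abstract}

\section{Introduction}

An orthogonal frequency-division multiple access (OFDMA) system gives each subcarrier to at most one user, and each user spreads its traffic over the subcarriers it receives. We consider making both decisions so that all rate targets are met with the least total power. This problem, called minimum-power channel allocation (MPCA), is usually treated by heuristics; see, for example, \cite{Wong}.

Our question is how much power any efficient algorithm must waste in the worst case. Yuan, Joung, Ho, and Sun \cite{Yuan} proved that MPCA is NP-hard for the rate function $\log_2(1+x)$, and that it stays so if each user must receive a consecutive block of given size. Liu and Dai \cite{LiuDai} and Liu \cite{Liu} gave reductions that show strong NP-hardness, for every constant channel-to-user ratio above one. Further NP-hardness results for consecutive blocks appear in \cite{Lei}.

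These results leave open whether MPCA can be solved to within, say, one percent. With a power cap on each subcarrier, even feasibility is NP-hard \cite{LiuDai,Liu}, but MPCA has no caps and is always feasible. The inapproximability results of Huang et al.\ \cite{Huang} concern arbitrary increasing rate functions, and, as explained in \cite{Yuan}, their construction does not cover the logarithm. For the logarithmic function, we know of no earlier result that excludes a polynomial-time approximation scheme.

We measure frequency selectivity by the \emph{spread} $\Gamma$, the largest ratio between two channel gains of the same user. Gains of different users may differ arbitrarily. The case $\Gamma=1$ is solvable in polynomial time \cite{Yuan}. Our contributions are the following, where $\Gamma$ and $R$ are rational and statements of optimality assume P $\neq$ NP.

\begin{itemize}
\item For every $\Gamma>1$, MPCA is NP-hard to approximate within $\Gamma^{1/e-\epsilon}$. The proof uses two gain values and a common, polynomially bounded rate target. With unbounded spread, even ratios exponential in the number of channels are out of reach, and no approximation scheme exists at any fixed rate target.

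\item For fixed $\Gamma$ and $\epsilon$, the ratio $1+(\Gamma-1)/e+\epsilon$ is achievable in polynomial time. It follows that $1/e$ is the largest exponent for which the hardness result can hold for all $\Gamma$.

\item With consecutive blocks, of given or free size, the approximation threshold is exactly $\Gamma$. With free sizes, arbitrary gains, and rate targets at most $R$, it is exactly $(2^R-1)/(R\ln2)$.

\item For the concave rate function $1-2^{-x}$, the threshold of unrestricted allocation is exactly $1+(\Gamma-1)/e$ for every $\Gamma>1$.
\end{itemize}

For unrestricted allocation with the logarithmic function, we do not determine the exact threshold at a given $\Gamma$. At $\Gamma=2$, for instance, it lies between $1.29$ and $1.37$.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:base} contains the main bounds. Section~\ref{sec:blocks} treats consecutive blocks, Section~\ref{sec:sat} treats the saturating rate function, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

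\section{System Model}\label{sec:model}

There are $M$ users and $N\ge M$ channels. Power $P$ on a channel of gain $g$ yields rate $r(gP)$. Unless stated otherwise, $r(x)=\log_2(1+x)$. Following \cite{Yuan}, MPCA is the problem below.

\begin{description}
\item[Input:] Positive rational gains $g_{mn}$ and rate targets $R_m$, for $m=1,\dots,M$ and $n=1,\dots,N$.
\item[Output:] Disjoint channel sets $S_1,\dots,S_M$ and powers $P_{mn}\ge0$, $n\in S_m$, of minimum total, such that $\sum_{n\in S_m}r(g_{mn}P_{mn})\ge R_m$ for all $m$.
\end{description}

The optimum is denoted by $\OPT$. An algorithm has \emph{ratio} $\alpha$ if it always returns a feasible solution of power at most $\alpha\,\OPT$. The \emph{approximation threshold} of a class of instances is the infimum of the ratios achievable on it in polynomial time. Writing down a power may take about $R_m$ bits, so polynomial time means polynomial in the input length and $\max_mR_m$. All our reductions produce polynomially bounded rate targets.

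Let $p_m(S)$ be the least power with which user $m$ meets its target on the set $S$. Put $\gamma_m=\min_ng_{mn}$, so that the spread is at most $\Gamma$ if $g_{mn}\le\Gamma\gamma_m$ for all $m$ and $n$. By concavity, the least power on $k$ channels of gain $\gamma_m$ is
\[
\phi_m(k)=k\,r^{-1}(R_m/k)/\gamma_m ,
\]
which is read as $\infty$ if $R_m/k$ is outside the range of $r$. Consequently,
\begin{equation}\label{eq:flat}
\phi_m(|S|)/\Gamma\le p_m(S)\le\phi_m(|S|).
\end{equation}

Two algorithms that solve special cases exactly in \cite{Yuan} serve as baselines. Write $\Lambda(R)=(2^R-1)/(R\ln2)$.

\begin{lemma}\label{lem:base}
Up to an arbitrarily small rounding error, MPCA admits ratio $\Gamma$ if the spread is at most $\Gamma$, and ratio $\Lambda(R)$ if all targets are at most $R$. Both are attained in polynomial time by allocations of consecutive blocks.
\end{lemma}
\begin{proof}
Minimize $\sum_m\phi_m(k_m)$ subject to $\sum_mk_m\le N$ by dynamic programming, and allocate any blocks of these sizes. By \eqref{eq:flat}, the ratio is $\Gamma$.

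For the second claim, rate $u$ at gain $g$ costs at least $(u\ln2)/g$. Thus $p_m(S)\ge R_m\ln2/\max_{n\in S}g_{mn}$, and using only the best channel of $S$ costs at most $\Lambda(R_m)p_m(S)\le\Lambda(R)p_m(S)$. The best allocation of one channel per user is a minimum-cost matching.
\end{proof}

\section{Approximability of MPCA: Base Results}\label{sec:base}

Our reductions start from three known gap problems. In each, it is NP-hard to distinguish the yes case from the no case.

\begin{description}
\item[Coverage] (Feige \cite[proof of Theorem 5.3]{Feige98}; see also \cite{FLT}). Fix any $\delta>0$. The input is a family of at least $q$ sets, each of size $k$, in a universe of $kq$ elements. In the yes case, $q$ of the sets partition the universe. In the no case, any $q$ sets cover at most $(1-1/e+\delta)kq$ elements.

\item[Three-dimensional matching] (Petrank \cite{Petrank}). The input is a set of triples in $X\times Y\times Z$, where $|X|=|Y|=|Z|=q$. In the yes case, there are $q$ disjoint triples. In the no case, there are at most $(1-\beta)q$, where $\beta\in(0,1)$ is an absolute constant.

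\item[Packing] (Hazan, Safra, and Schwartz \cite{HSS}). Fix any $\delta>0$ and a suitable constant $d=d(\delta)$. The input is a nonempty family $\mathcal F$ of $d$-element sets and an integer $q\le|\mathcal F|$. In the yes case, there are $q$ pairwise disjoint sets. In the no case, every collection of pairwise disjoint sets has fewer than $\delta q$ members.
\end{description}

\begin{theorem}\label{th:hard}
For every rational $\Gamma>1$ and every $\epsilon\in(0,1/e)$, it is NP-hard to approximate MPCA within $\Gamma^{1/e-\epsilon}$. This holds even if all gains belong to $\{1,\Gamma\}$ and all users have the same polynomially bounded rate target.
\end{theorem}
\begin{proof}
The full argument is in Appendix~\ref{app:hard}. Each set of a coverage instance becomes a user, and the supply is $q$ channels short of $k+1$ per user. At a high rate, the users left with $k$ channels consume almost all the power. Choosing them amounts to choosing $q$ sets. In the no case, a fraction of at least $1/e-\delta$ of their channels then have the low gain.
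\end{proof}

\begin{corollary}
For every positive integer $c$, MPCA with unbounded spread is NP-hard to approximate within $2^{N^c}$, even with two gain values and a common rate target.
\end{corollary}
\begin{proof}
In Appendix~\ref{app:hard}, $N$ does not depend on $\Gamma$, and the reduction is polynomial in the encoding length of $\Gamma$. Take $\Gamma=8^{N^c}$ and $\epsilon=1/e-1/3$.
\end{proof}

The next result shows how far Theorem~\ref{th:hard} can go. It also covers the rate function of Section~\ref{sec:sat}.

\begin{theorem}\label{th:alg}
Let $r(x)=\log_2(1+x)$ or $r(x)=1-2^{-x}$. For every fixed rational $\Gamma\ge1$ and fixed $\epsilon>0$, there is a deterministic polynomial-time algorithm with ratio $1+(\Gamma-1)/e+\epsilon$ on feasible instances of spread at most $\Gamma$.
\end{theorem}
\begin{proof}
The full argument is in Appendix~\ref{app:alg}. Each user requests a channel set, drawn at random from the solution of a linear program. A contested channel goes to the user that intended the highest power for it, and the losers move to unrequested channels. The main difficulty is that the requests must number at most $N$, because the loss of a single channel can increase a user's power enormously. We enforce this at negligible cost and then remove the randomness.
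\end{proof}

\begin{corollary}\label{cor:sharp}
Assume P $\neq$ NP. Let $\alpha(\Gamma)$ be the approximation threshold of MPCA with spread at most $\Gamma$, for rational $\Gamma>1$. Then
\[
\Gamma^{1/e}\le\alpha(\Gamma)\le1+\frac{\Gamma-1}{e},
\qquad
\lim_{\Gamma\to1}\frac{\ln\alpha(\Gamma)}{\ln\Gamma}=\frac1e .
\]
In particular, Theorem~\ref{th:hard} becomes false if $1/e$ is replaced by a larger constant.
\end{corollary}
\begin{proof}
The bounds are Theorems~\ref{th:hard} and~\ref{th:alg}. Both have value $1$ and derivative $1/e$ at $\Gamma=1$.
\end{proof}

Theorem~\ref{th:hard} relies on high rates. To treat a fixed target $R$, let $F(j)=j(2^{R/j}-1)$ be the power needed on $j$ channels of gain one.

\begin{lemma}\label{lem:weak}
Let $j\ge1$. Suppose that a user with target $R$ holds at most $j$ channels of gain one, and that its other channels have gain at most $2^{-R}$. Then its power is at least $F(j)$.
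\end{lemma}
\begin{proof}
If the channels of gain one carry rate $u\le R$, the power is at least $j(2^{u/j}-1)+(R-u)2^R\ln2$. This expression is non-increasing in $u$ on $[0,R]$.
\end{proof}

\begin{theorem}\label{th:rate}
There is an absolute constant $c>0$ such that, for every fixed rational $R>0$, MPCA with all targets equal to $R$ and unbounded spread is NP-hard to approximate within $1+c(2^{R/2}-1)$.
\end{theorem}
\begin{proof}
We adapt a gadget of Lenstra, Shmoys, and Tardos \cite{LST}, also used for fair allocation in \cite{BD}. Take a three-dimensional matching instance. We may assume that each $x\in X$ lies in $d_x\ge1$ triples. Create one user per triple, one channel per element of $Y\cup Z$, and $d_x-1$ channels for each $x\in X$. User $(x,y,z)$ has a large gain $G$ on the channels of $x$, gain one on $y$ and $z$, and gain $2^{-\lceil R\rceil}$ elsewhere.

In the yes case, the $q$ matched users take their two channels of gain one, and every other user takes a channel of gain $G$. The power is at most $qF(2)+MF(1)/G$.

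In the no case, take any allocation. For each $x$, pick a user whose triple contains $x$ and who holds no channel of $x$. The picked users that hold both of their channels of gain one form disjoint triples. By Lemma~\ref{lem:weak}, the power is at least
\[
(1-\beta)qF(2)+\beta qF(1)=qF(2)\Bigl(1+\tfrac\beta2(2^{R/2}-1)\Bigr).
\]
Taking $G$ to be a large enough constant multiple of $M$ gives the theorem with $c=\beta/4$.
\end{proof}

\begin{remark}
We have $1+c(2^{R/2}-1)\ge2^{cR/2}$ and $\Lambda(R)\le2^R$. Hence, unless P $=$ NP, the unavoidable loss in decibels is proportional to $R$ up to absolute constants, at low and high rates alike.
\end{remark}

\section{Approximability with Restrictions on Channel Allocation}\label{sec:blocks}

Suppose now that each $S_m$ must be a block of consecutive channels. As in \cite{Yuan}, a user may put zero power on part of its block. The block sizes may be given in the input or left free. The following theorem sharpens the NP-hardness result of \cite{Yuan} for given sizes to an exact threshold.

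\begin{theorem}\label{th:block}
Fix a rational $\Gamma>1$. Consecutive-block MPCA with gains in $\{1,\Gamma\}$ is NP-hard to approximate within any constant below $\Gamma$, whether the block sizes are given or free. Unless P $=$ NP, the approximation threshold of both versions with spread at most $\Gamma$ equals $\Gamma$.
\end{theorem}
\begin{proof}
For free sizes, the upper bound is Lemma~\ref{lem:base}. For given sizes, \eqref{eq:flat} shows that every placement of the blocks has ratio $\Gamma$. The lower bound is proved in Appendix~\ref{app:block}. There, almost all power is spent by users with one good channel each. If even a small fraction of them obtain it, the blocks that fill the intervals between them reveal a large packing.
\end{proof}

Thus, for given sizes, placing the blocks in an arbitrary order already gives the best possible worst-case ratio. The matching algorithm of Lemma~\ref{lem:base} is optimal in the same sense.

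\begin{theorem}\label{th:blockrate}
Fix a rational $R>0$. Consecutive-block MPCA with free sizes, unbounded spread, and all targets equal to $R$ is NP-hard to approximate within any constant below $\Lambda(R)$. Unless P $=$ NP, the approximation threshold of this version with targets at most $R$ equals $\Lambda(R)$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:base}. Appendix~\ref{app:blockrate} shows that it is NP-hard to tell whether each of $q$ main users can obtain many good channels, or almost all of them obtain at most one.
\end{proof}

\section{A Rate Function with Matching Bounds}\label{sec:sat}

We return to unrestricted allocation. With a finite signal constellation, the rate of a channel saturates as the power grows \cite{LTV}. A simple increasing and concave model of this behavior is $r(x)=1-2^{-x}$. For this function, the ratio of Theorem~\ref{th:alg} is optimal at every spread.

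\begin{theorem}\label{th:sat}
Let $r(x)=1-2^{-x}$, and fix a rational $\Gamma>1$. It is NP-hard to approximate MPCA within any constant below $1+(\Gamma-1)/e$, even on feasible instances with gains in $\{1,\Gamma\}$ and a common target. Unless P $=$ NP, the approximation threshold for spread at most $\Gamma$ equals $1+(\Gamma-1)/e$.
\end{theorem}
\begin{proof}
For a small $\delta>0$, take the users, channels, and gains of Appendix~\ref{app:hard}. Let $t=\lceil M\Gamma(k+1)^2/\delta\rceil$ and $W=qkt/\Gamma$. Give every user the target $k(1-2^{-t})$, which lies strictly between $k-1$ and $k$. An allocation is then feasible exactly when every user has at least $k$ channels. Such allocations exist, since $N=(k+1)M-q\ge kM$.

In the yes case, the $q$ users of the partition put power $t/\Gamma$ on each of their $k$ channels of gain $\Gamma$. Every other user puts power $\log_2(k+1)$ on each of $k+1$ remaining channels. The total is at most $W+M(k+1)^2\le(1+\delta)W$.

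In the no case, every feasible allocation has $q$ users with exactly $k$ channels. Such a user $m$ satisfies $\sum_{n\in S_m}2^{-g_{mn}P_{mn}}\le k2^{-t}$. Hence $g_{mn}P_{mn}\ge t-\log_2k\ge(1-\delta)t$ on each of its channels. Of the $qk$ channels of these users, at least a fraction $1/e-\delta$ have gain one. The total power is therefore at least
\[
(1-\delta)W\bigl(1+(\Gamma-1)(1/e-\delta)\bigr).
\]
As $\delta$ is arbitrary, the hardness claim follows. Theorem~\ref{th:alg} gives the upper bound.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have turned the NP-hardness of minimum-power OFDMA allocation into quantitative limits on approximation. Unless P $=$ NP, every decibel of gain spread costs a polynomial-time algorithm at least $1/e$ decibel of power in the worst case, and this slope is exact in the limit of small spread. With consecutive blocks, the entire spread is lost. For unrestricted allocation with the logarithmic function, it remains open where the threshold lies between $\Gamma^{1/e}$ and $1+(\Gamma-1)/e$. The two bounds are far apart for large $\Gamma$.

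\appendix

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

Fix a rational $\delta\in(0,\epsilon/2]$, and take a coverage instance with sets $A_1,\dots,A_M$. By duplicating all elements if necessary, we may assume $k\ge2$. Create one user per set and
\[
N=(k+1)M-q
\]
channels. Identify $kq$ of the channels with the elements of the universe, which leaves $(k+1)(M-q)$ others. Put $g_{mn}=\Gamma$ if $n\in A_m$, and $g_{mn}=1$ otherwise.

Let $\eta=\delta(1-1/\Gamma)/4$, and let $t$ be the least integer with $2^t\ge2Mk\Gamma/\eta$. Every user has the target $R=k(k+1)t$. The construction, and the value of $R$, are polynomial in the instance size and the encoding length of $\Gamma$. Write
\[
\theta=2^{R/k}=2^{(k+1)t},\qquad W=qk\theta/\Gamma .
\]

\begin{lemma}
In the yes case, $\OPT\le(1+\eta)W$.
\end{lemma}
\begin{proof}
Give each of the $q$ users of the partition its own set. Together they spend $qk(\theta-1)/\Gamma\le W$. Give every other user $k+1$ of the remaining channels. Since $2^{R/(k+1)}=\theta2^{-t}$, these users spend at most $M(k+1)\theta2^{-t}\le\eta\theta/\Gamma\le\eta W$.
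\end{proof}

\begin{lemma}
In the no case, $\OPT\ge(1-\eta)\Gamma^{1/e-\delta}W$.
\end{lemma}
\begin{proof}
Suppose first that some user has fewer than $k$ channels. One of them carries rate at least $R/(k-1)\ge(k+2)t$. Its power is at least $(\theta2^t-1)/\Gamma\ge Mk\theta\ge\Gamma W$, which suffices.

Otherwise, by the value of $N$, at least $q$ users have exactly $k$ channels. Fix $q$ such users, and let $a_m=|S_m\cap A_m|$ for each of them. The sets $S_m$ are disjoint, so $\sum_ma_m\le(1-1/e+\delta)kq$. If user $m$ sends rate $u_n$ on channel $n$, the inequality of arithmetic and geometric means bounds its power by
\[
\sum_{n\in S_m}\frac{2^{u_n}-1}{g_{mn}}
\ge k\Bigl(\frac{2^R}{\Gamma^{a_m}}\Bigr)^{1/k}-k
=k\theta\,\Gamma^{-a_m/k}-k .
\]
By convexity in $a_m$, the $q$ users together spend at least
\[
qk\theta\,\Gamma^{-(1-1/e+\delta)}-qk=W\bigl(\Gamma^{1/e-\delta}-\Gamma/\theta\bigr).
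\]
The claim follows from $\Gamma/\theta\le\eta$ and $\Gamma^{1/e-\delta}\ge1$.
\end{proof}

Since $\eta\le1/2$ and $\ln\Gamma\ge1-1/\Gamma$, we have $(1+\eta)/(1-\eta)<e^{4\eta}\le\Gamma^\delta$. The bounds of the two lemmas thus differ by a factor greater than $\Gamma^{1/e-2\delta}\ge\Gamma^{1/e-\epsilon}$. This proves the theorem.

\section{Proof of Theorem~\ref{th:alg}}\label{app:alg}

We use a configuration linear program, approximate separation, and the rule that the highest request wins. These ingredients, and the resulting factor $1-1/e$, follow Fleischer et al.\ \cite{FGMS}. The additional work lies in replacing every lost request without exceeding $N$ channels.

\subsection*{Plans}

Fix a small rational $\delta\in(0,1/2)$. Whenever $\phi_m(k)$ is finite, compute a rational $\psi_m(k)\in[\phi_m(k),2\phi_m(k)]$. Other sizes $k$ are infeasible for user $m$ and are ignored. By dynamic programming, compute the minimum $U$ of $\sum_m\psi_m(k_m)$ subject to $\sum_mk_m\le N$. By \eqref{eq:flat},
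\[
\OPT\le U\le2\Gamma\,\OPT .
\]

Let $Q=\lceil4\Gamma N/\delta\rceil$. A \emph{plan} of size $k$ for user $m$ is a set of $k$ channels, together with powers on them that meet the target. The powers must be multiples of $\kappa=\psi_m(k)/Q$ and sum to at most $2\psi_m(k)$. For a plan $J$, let $S(J)$ be its channel set and $c(J)$ its total power, also called its cost.

Let $O_1,\dots,O_M$ be an optimal allocation. Round each of its powers up to a multiple of $\kappa$, and add one more $\kappa$. For user $m$, this adds at most $2N\kappa\le\delta p_m(O_m)$ by \eqref{eq:flat}. We obtain \emph{reference plans} with disjoint channel sets and total cost at most $(1+\delta)\OPT$.

The extra $\kappa$ takes care of numerical precision. In any plan, the argument of $r$ is at most $4\Gamma k\,r^{-1}(R_m/k)$. This is at most $2^{\mathrm{poly}}$ for the logarithmic function, and polynomially bounded for $1-2^{-x}$. In both cases $r'\ge2^{-\mathrm{poly}}$ on this range, and $g_{mn}\kappa\ge2^{-\mathrm{poly}}$. Thus each reference plan exceeds its target by at least $2^{-\mathrm{poly}}$. We may therefore round all per-channel rates down to polynomially many bits, and require plans to meet the target with the rounded rates. The reference plans still qualify.

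Call user $m$ \emph{heavy} if $\psi_m(|O_m|)>\delta U$, and \emph{light} otherwise. Since $\sum_m\psi_m(|O_m|)\le2\Gamma U$, at most $2\Gamma/\delta$ users are heavy. The algorithm tries all polynomially many choices of the heavy users and their sizes $|O_m|$, and returns the best solution found. Consider the correct choice.

A plan of a heavy user is \emph{allowed} if it has size $|O_m|$. A plan of a light user is allowed if its size $k$ satisfies $\psi_m(k)\le\delta U$. The reference plans are allowed, and every allowed plan of a light user costs at most
\[
b=2\delta U\le4\delta\Gamma\,\OPT .
\]

\begin{lemma}\label{lem:lp}
In polynomial time, one can find for each user $m$ a distribution of an allowed plan $J_m$, with polynomial support, such that
\[
\sum_m\Pr[n\in S(J_m)]\le1+\delta\ \text{ for all }n,\qquad
\sum_m\E|S(J_m)|\le N,
\]
and $V:=\sum_m\E\,c(J_m)\le(1+2\delta)\OPT$.
\end{lemma}
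\begin{proof}
Minimizing $V$ under these constraints is a linear program. Its dual maximizes $\sum_my_m-(1+\delta)\sum_n\pi_n-N\lambda$ over real $y_m$ and $\pi_n,\lambda\ge0$, subject to
\[
y_m\le c(J)+\pi(S(J))+\lambda|S(J)|
\]
for every allowed plan $J$ of every user $m$. Here $\pi(S)=\sum_{n\in S}\pi_n$.

Given $\pi$, a user, and an allowed size, we can find a plan $J'$ of this size such that
\begin{equation}\label{eq:oracle}
c(J')+\pi(S(J'))\le c(J)+(1+\delta)\pi(S(J))
\end{equation}
for every plan $J$ of that user and size. To do so, try each candidate $\pi^*$ for the largest price in $S(J)$. Discard the dearer channels and, if $\pi^*>0$, round the other prices up to multiples of $\delta\pi^*/N$. Dynamic programming over the channels gives the largest rate for each combination of size, cost, and rounded price, and there are polynomially many combinations. Among those that meet the target, over all $\pi^*$, take one with the least sum of cost and rounded price.

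For a trial value $v$, run the ellipsoid method \cite{GLS} on the dual constraints, together with the requirement that the objective be at least $v$. At each point, test this requirement, the sign constraints, and the constraints of the plans $J'$. Abandon the run if all tests pass. In that event, summing \eqref{eq:oracle} over the reference plans gives
\[
\sum_my_m\le(1+\delta)\OPT+(1+\delta)\sum_n\pi_n+N\lambda,
\]
so that $v\le(1+\delta)\OPT$.

For $v>(1+\delta)\OPT$, the run therefore always finds a violated constraint, and it certifies infeasibility with polynomially many plans. By duality, the primal program restricted to these plans is feasible and has value below $v$. Try all multiples $v\le2U$ of $\delta U/(2\Gamma)$, and keep the best primal solution. One of these values lies in $((1+\delta)\OPT,(1+2\delta)\OPT]$.
\end{proof}

\subsection*{Rounding}

Given one plan per user, let $P_{mn}$ be the planned powers, with $P_{mn}=0$ outside $S(J_m)$. Define
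\[
C=\Gamma\sum_{m,n}P_{mn}-(\Gamma-1)\sum_n\max_mP_{mn},
\]
and let $\mathcal A$ be the event that $\sum_m|S(J_m)|\le N$.

\begin{lemma}\label{lem:repair}
If $\mathcal A$ holds, the plans can be turned into a feasible solution of power $C$.
\end{lemma}
\begin{proof}
Give each requested channel to a requester with the highest planned power. By $\mathcal A$, there are at least as many unrequested channels as lost requests. Move each lost request to its own unrequested channel, and multiply its power by $\Gamma$. As the spread is at most $\Gamma$, no rate decreases.
\end{proof}

\begin{lemma}\label{lem:mean}
If the plans are drawn independently from the distributions of Lemma~\ref{lem:lp}, then $\E\,C\le(1+(\Gamma-1)/e+\delta\Gamma)V$.
\end{lemma}
\begin{proof}
For a channel $n$ and a level $s\ge0$, put $z=\sum_m\Pr[P_{mn}>s]\le1+\delta$. By independence and concavity,
\[
\Pr[\max_mP_{mn}>s]\ge1-e^{-z}\ge\frac{1-1/e}{1+\delta}\,z\ge(1-1/e-\delta)z .
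\]
Integrating over $s$ and summing over $n$ gives $\E\sum_n\max_mP_{mn}\ge(1-1/e-\delta)V$. Substitute this into the definition of $C$.
\end{proof}

To condition on $\mathcal A$, we use two known inequalities for independent random variables $X_i$. Feige's inequality \cite{Feige06} states that, if the $X_i$ are non-negative with means at most one, then $\Pr[\sum_iX_i<\sum_i\E X_i+1]\ge1/13$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that a square-integrable function $f$ of the $X_i$ satisfies $\operatorname{Var}f\le\frac12\sum_i\E(f-f^{(i)})^2$, where $f^{(i)}$ is obtained by resampling $X_i$.

\begin{lemma}\label{lem:cond}
After suitably fixing the plan of at most one user, we have $\Pr[\mathcal A]\ge1/13$ and
\[
\E[C\mid\mathcal A]\le\bigl(1+(\Gamma-1)/e+\delta\Gamma\bigr)V+\Gamma b+\Gamma\sqrt{13bV}.
\]
\end{lemma}
\begin{proof}
Let $k_m$ be the smallest size in the support of $J_m$, and let $\sigma=\max_m(\E|S(J_m)|-k_m)$. If $\sigma=0$, all sizes are deterministic and $\mathcal A$ always holds.

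Otherwise, the maximum is attained by a light user, since heavy users have fixed sizes. Fix this user's plan to one of smallest size in its support. The expected total size is now at most $N-\sigma$. Feige's inequality, applied to the variables $(|S(J_m)|-k_m)/\sigma$, gives $\Pr[\mathcal A]\ge1/13$.

Adding a plan of cost $c$ to the plans of the other users increases $C$ by an amount in $[c,\Gamma c]$. Hence exchanging a plan of cost $c$ for one of cost $c'$ changes $C$ by at most $\Gamma\max\{c,c'\}$. In particular, fixing the plan above raises $\E\,C$ by at most $\Gamma b$.

Let $\bar C$ be the conditional expectation of $C$ given the plans of the light users. The same bound on exchanges holds for $\bar C$, so the Efron--Stein inequality yields
\[
\operatorname{Var}\bar C\le\Gamma^2\sum_m\E\,c(J_m)^2\le\Gamma^2bV,
\]
where the sum runs over the light users that were not fixed. The event $\mathcal A$ depends only on the light users. By the Cauchy--Schwarz inequality,
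\[
\E[C\mid\mathcal A]=\E[\bar C\mid\mathcal A]\le\E\,C+\sqrt{\operatorname{Var}\bar C/\Pr[\mathcal A]} .
\]
Lemma~\ref{lem:mean} completes the proof.
\end{proof}

It remains to remove the randomness. Suppose that each user is assigned a subset of its support. The probability that all plans lie in their subsets and that $\mathcal A$ holds is computed exactly by convolving the $M$ size distributions, restricted to these subsets. In this way we obtain $\Pr[\mathcal A]$, the distribution of each $J_m$ given $\mathcal A$, and $\Pr[\max_mP_{mn}\le s\mid\mathcal A]$ for each of the polynomially many relevant levels $s$. Thus $\E[C\mid\mathcal A]$ is computable in polynomial time, also after some plans have been fixed.

Fix the plans one user at a time, keeping $\Pr[\mathcal A]$ positive and never increasing $\E[C\mid\mathcal A]$. This is possible because the current value is an average over the next user's plans. Then apply Lemma~\ref{lem:repair}. By Lemma~\ref{lem:cond} and the bounds on $b$ and $V$, the resulting power is at most
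\[
\bigl(1+(\Gamma-1)/e+O(\Gamma^2\sqrt\delta)\bigr)\OPT .
\]
Choosing $\delta$ small enough in terms of $\Gamma$ and $\epsilon$ proves the theorem.

\section{Proof of Theorem~\ref{th:block}}\label{app:block}

Cutting a line into bins by unit-length items at fixed positions is a classical device in scheduling reductions \cite{GJ}. Here the reduction must survive the displacement of almost all of these items.

Fix a small $\delta>0$, and take a packing instance $(\mathcal F,q)$ on a ground set $\Omega$. Put $h=\lceil1/\delta\rceil$, $H=7dh$, $T=(2|\Omega|+3)^H$, and $B=4dT$. Since $H$ is a constant, $T$ and $B$ are polynomially bounded.

\begin{lemma}\label{lem:sidon}
In polynomial time, one can find integers $a_\omega\in[T,2T]$, $\omega\in\Omega$, with the following property. If integers $c_0$ and $c_\omega$ satisfy $c_0B+\sum_\omega c_\omega a_\omega=0$ and $|c_0|+\sum_\omega|c_\omega|\le H$, then they are all zero.
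\end{lemma}
\begin{proof}
There are at most $T$ coefficient vectors of this norm. Choose the numbers one at a time. A vector whose last nonzero coefficient belongs to the current number excludes at most one of its $T+1$ possible values.
\end{proof}

Write $a(A)=\sum_{\omega\in A}a_\omega$, so that $a(A)\le B/2$ for $A\in\mathcal F$. Let $D=q+1$. We create three kinds of users, each with a \emph{nominal size}:
\begin{itemize}
\item an element user of size $Da_\omega$ for every $\omega\in\Omega$;
\item a set user of size $D(B-a(A))$ for every $A\in\mathcal F$;
\item guards $0,1,\dots,q$, each of size one.
\end{itemize}
Let $N$ be the sum of the nominal sizes. Guard $i$ has gain $\Gamma$ on channel $1+i(DB+1)$, and is called \emph{aligned} if it receives that channel. All other gains equal one.

In the yes case, all guards can be aligned with all blocks at nominal size. Indeed, fill the $DB$ channels between guards $i-1$ and $i$ with the set user and the element users of the $i$th disjoint set, and put the remaining users after guard $q$. In particular, $N\ge1+q(DB+1)$ in the yes case. If this inequality fails we can answer no directly, so we assume that it holds.

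\begin{lemma}\label{lem:guards}
In the no case, an allocation of consecutive blocks of nominal sizes has at most $3\delta q$ aligned guards.
\end{lemma}
\begin{proof}
Consider aligned guards $i$ and $i+j$ with no aligned guard between them. Call the interval between them \emph{short} if $j\le h$. The interval has $jDB+j-1$ channels. Since the sizes sum to $N$, it is filled exactly by whole blocks. Suppose that these belong to $u$ guards, to the set users of $\mathcal G\subseteq\mathcal F$, and to the element users of $I\subseteq\Omega$.

Counting channels modulo $D$ gives $u\equiv j-1$. Both numbers lie in $[0,q-1]$, so they are equal. Therefore
\[
\sum_{A\in\mathcal G}(B-a(A))+a(I)=jB .
\]
This implies $|\mathcal G|\le2j$ and $|I|\le4dj$. For a short interval, the equation is thus a relation between $B$ and the $a_\omega$ whose coefficients have absolute sum at most $j+2dj+4dj\le H$. By Lemma~\ref{lem:sidon}, all coefficients vanish. Hence $|\mathcal G|=j\ge1$, and the sets of $\mathcal G$ partition $I$.

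Different intervals contain different element users. Picking one set from each short interval therefore gives a packing, so there are fewer than $\delta q$ short intervals. The values of $j$ sum to at most $q$, so there are at most $q/h\le\delta q$ other intervals. At most $2\delta q+1$ guards are thus aligned. Finally, $1<\delta q$, because a single set is a packing.
\end{proof}

Let $s$ be the least integer with $2^s\ge2N\Gamma/\delta$. Give each guard the target $(2N+1)s$, and every other user the target $2Nsk$, where $k$ is its nominal size. Put $W=2^{(2N+1)s}-1$. At nominal sizes, a guard spends $W/\Gamma$ if it is aligned and $W$ otherwise. The other users together spend at most $N2^{2Ns}\le\delta W/\Gamma$. Hence, for given sizes,
\begin{align*}
\OPT&\le(1+\delta)(q+1)W/\Gamma&&\text{in the yes case,}\\
\OPT&\ge(1-3\delta)(q+1)W&&\text{in the no case.}
\end{align*}

Both bounds persist for free sizes. If an allocation departs from the nominal sizes, some user receives fewer channels than its nominal size $k$. This user is not a guard, since every user needs a channel. One of its channels, all of which have gain one, carries rate at least $2Nsk/(k-1)\ge(2N+2)s$. That channel alone costs at least $2^sW\ge(q+1)W$.

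The ratio of the two bounds tends to $\Gamma$ as $\delta\to0$, which proves the theorem.

\section{Proof of Theorem~\ref{th:blockrate}}\label{app:blockrate}

Fix a small $\delta>0$, and take a packing instance $(\mathcal F,q)$. Since $F(k)\to R\ln2$ as $k\to\infty$, there is a constant $k\ge2$ with $F(k)\le(1+\delta)R\ln2$.

Create $q$ \emph{main users}. For each main user $i$ and each $A\in\mathcal F$, create a run of channels called the \emph{site} $(i,A)$. It consists of $k$ channels of gain one for user $i$, and of $k-1$ \emph{corridors}, one between each two successive such channels.

Two sites $(i,A)$ and $(i',A')$ \emph{conflict} if $i\ne i'$ and $A\cap A'\ne\emptyset$. For every pair of corridors in conflicting sites, create a \emph{link user}, and insert one new channel into each of the two corridors. The link user has gain $G$ on these two channels.

Arrange the sites in a row. Between successive sites, insert one channel, and create a \emph{separator user} with gain $G$ on it. All unspecified gains equal $2^{-\lceil R\rceil}/q$, and all targets equal $R$. Choose an integer $G$ with $MF(1)/G\le\delta R\ln2$. The instance has polynomial size, and $N\ge M$.

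In the yes case, let $A_1,\dots,A_q$ be disjoint, and give user $i$ the whole site $(i,A_i)$. No two of these sites conflict, so every link user has a free channel of gain $G$. So does every separator user. Thus
\[
\OPT\le qF(k)+MF(1)/G\le(1+2\delta)qR\ln2 .
\]

In the no case, take any allocation. If some link or separator user has no channel of gain $G$, its power is at least $q2^RR\ln2\ge q(2^R-1)$.

Otherwise, the separators confine the block of each main user to one site. If main user $i$ holds two channels of gain one, then its block contains a whole corridor of some site $(i,A_i)$. The sites of two such users cannot conflict, for then the link user of the two corridors would have no channel of gain $G$. The sets $A_i$ are therefore pairwise disjoint, and there are fewer than $\delta q$ such users. By Lemma~\ref{lem:weak}, every other main user spends at least $2^R-1$.

In either event, the power is at least $(1-\delta)q(2^R-1)$. The ratio between the no and yes bounds tends to $\Lambda(R)$ as $\delta\to0$, which proves the theorem.

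\begin{thebibliography}{99}

\bibitem{BD} I. Bez\'akov\'a and V. Dani. Allocating indivisible goods. \emph{ACM SIGecom Exchanges}, 5(3):11--18, 2005.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Feige98} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4):634--652, 1998.

\bibitem{Feige06} U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM J. Comput.}, 35(4):964--984, 2006.

\bibitem{FLT} U. Feige, L. Lov\'asz, and P. Tetali. Approximating min sum set cover. \emph{Algorithmica}, 40(4):219--234, 2004.

\bibitem{FGMS} L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. \emph{Math. Oper. Res.}, 36(3):416--431, 2011.

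\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HSS} E. Hazan, S. Safra, and O. Schwartz. On the complexity of approximating $k$-set packing. \emph{Comput. Complexity}, 15:20--39, 2006.

\bibitem{Huang} P.-H. Huang, Y. Gai, B. Krishnamachari, and A. Sridharan. Subcarrier allocation in multiuser OFDM systems: Complexity and approximability. In \emph{Proc. IEEE WCNC}, 2010.

\bibitem{Lei} L. Lei, D. Yuan, C. K. Ho, and S. Sun. A unified graph labeling algorithm for consecutive-block channel allocation in SC-FDMA. \emph{IEEE Trans. Wireless Commun.}, 12(11), 2013.

\bibitem{LST} J. K. Lenstra, D. B. Shmoys, and \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Program.}, 46:259--271, 1990.

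\bibitem{Liu} Y.-F. Liu. Complexity analysis of joint subcarrier and power allocation for the cellular downlink OFDMA system. arXiv:1408.5710, 2014.

\bibitem{LiuDai} Y.-F. Liu and Y.-H. Dai. On the complexity of joint subcarrier and power allocation for multi-user OFDMA systems. \emph{IEEE Trans. Signal Process.}, 62(3):583--596, 2014.

\bibitem{LTV} A. Lozano, A. M. Tulino, and S. Verd\'u. Optimum power allocation for parallel Gaussian channels with arbitrary input distributions. \emph{IEEE Trans. Inf. Theory}, 52(7):3033--3051, 2006.

\bibitem{Petrank} E. Petrank. The hardness of approximation: Gap location. \emph{Comput. Complexity}, 4:133--157, 1994.

\bibitem{Wong} C. Y. Wong, R. S. Cheng, K. B. Letaief, and R. D. Murch. Multiuser OFDM with adaptive subcarrier, bit, and power allocation. \emph{IEEE J. Sel. Areas Commun.}, 17(10):1747--1758, 1999.

\bibitem{Yuan} D. Yuan, J. Joung, C. K. Ho, and S. Sun. On tractability aspects of optimal resource allocation in OFDMA systems. \emph{IEEE Trans. Veh. Technol.}, 62(2):863--873, 2013. arXiv:1112.2372.

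\end{thebibliography}

\end{document}
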